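# The Minimax Sample Complexity of Model Inference from a Single Noisy Trajectory with Unknown Noise Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We infer the matrix $A$ of an autonomous affine system in $\mathbb R^n$ from one trajectory of noisy state observations. The drift, the mean of the observation noise and the variances of both isotropic noises are unknown. For Gaussian noise and $\|A\|\le R$, the number of observations necessary and sufficient for spectral-norm accuracy $\phi$ with confidence $1-\delta$ is
$$(1+\nu)^2\,\frac{n+\ln(1/\delta)}{\phi^2}+\nu^2\,\frac{\ln(1/\delta)}{\phi^4},$$
up to factors depending only on $R$. Here $\nu$ bounds the ratio of observation variance to process variance. The matrix may be singular, marginally stable or explosive. The bound is attained by a polynomial-time procedure that does not know $\nu$. We also give a guarantee for sub-Gaussian noise with dependent coordinates.

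**Index Terms.** Errors in variables, minimax lower bound, sample complexity, unknown noise variance, unstable systems.

## I. Introduction

A controller that updates its model during operation often has only one trajectory to work with. In an unfamiliar environment, it may know neither whether the plant is stable nor how much of the observed fluctuation comes from its sensors. Earlier work on this problem falls into two groups.

*Inference from exact states* is usually done by least squares, for which nearly sharp or sharp bounds are known in several stability regimes [2]–[4]. Even with exact states, least squares can be inconsistent when explosive eigenvalues repeat [3], [5].

*Inference from noisy states* is the subject of Mao, Hovakimyan, Voulgaris and Sha [1]. Their Theorem 2 states conditions under which least squares on differenced observations has prescribed accuracy and confidence (PAC). Differencing removes the mean of the observation noise, but not the bias caused by its variance (Section III-B). Several finite-sample analyses address this bias:

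- Lyu, Kang and Li [7] allow two unknown isotropic variances. They assume $\|A\|<1$ and analyze an EM iteration started near the truth, under contraction conditions.
- Dalle and De Castro [8] obtain nearly matching bounds for sparse $A$ with $\|A\|<1$, including the factor $1+\nu$. Their upper bound uses a known observation variance.
- Zhang, Zhang, Liu and Li [9], the closest work for the spectral norm, obtain error $\tilde O(\sqrt{n/T})$ for stable systems once the length $T$ is at least of order $n^3$. They need either an invertible $A$, with a bound that deteriorates as $1/\sigma_{\min}(A)$, or an external estimate of the observation covariance. They also allow inputs and anisotropic noise, which we do not.
- Al-Tawaha, Jin and Aljanaideh [10] treat unstable plants, using stabilizing feedback and a known excitation.

We keep the model of [1] and determine its sample complexity. The contributions are the following.

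- We give a procedure that needs no stability, invertibility, input, initial guess or noise variance. For Gaussian noise its error bound contains no logarithm of $n$ or $T$.
- We prove a lower bound that matches in $n$, $\phi$, $\delta$ and $\nu$ simultaneously. It shows that no uniform guarantee of order $\phi^{-2}$ exists. The unavoidable $\phi^{-4}$ term does not depend on the dimension.
- We extend the upper bound to sub-Gaussian noise, at a cost logarithmic in the gain of the system.

Some ingredients are classical. Searching for a noise variance below the smallest eigenvalue of a covariance matrix is the idea of the Frisch scheme [6]. Conditioning a Markov field on a separating set goes back to Besag's coding method [11]. Weak identification of ARMA models near white noise is well known [12]. The new steps are a dimension-free analysis of incorrect variance corrections, and one scalar test that detects them at the optimal scale.

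Sections II and III give the model and the procedure. Section IV bounds its error, and Section V gives the matching sample-complexity bounds. Section VI contains examples and Section VII concludes. Proofs are in the appendices.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm and $\preceq$ for the semidefinite order. A centered random vector $U$ is $\gamma$-sub-Gaussian if $\mathbf Ee^{z^\top U}\le e^{\gamma^2\|z\|^2/2}$ for all $z$.

The symbols $\lesssim$ and $O(\cdot)$ hide constants depending only on the numbers $R$ and $\gamma$ of Assumption 1. For matrices, $O(\cdot)$ refers to the spectral norm.

Matrices are partitioned into $n\times n$ blocks. The matrix $J\in\mathbb R^{3n\times5n}$ selects block rows $2,3,4$, and the block rows of every $3n\times5n$ matrix carry these labels. For $B\in\mathbb R^{n\times n}$, define
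$$P(B)=\begin{bmatrix}-B&I+B^\top B&-B^\top&0&0\\0&-B&I+B^\top B&-B^\top&0\\0&0&-B&I+B^\top B&-B^\top\end{bmatrix}.$$
For positive definite $G\in\mathbb R^{5n\times5n}$, let $Q(G)=G_{22}-G_{21}G_{11}^{-1}G_{12}$. Then
$$u^\top Q(G)u=\min\{z^\top Gz:\ z=(y,u,0,0,0),\ y\in\mathbb R^n\}.\tag{1}$$

### B. Problem Formulation

We observe $r(1),\dots,r(T)$, generated by
$$x(k+1)=Ax(k)+a+f(k),\qquad r(k)=x(k)+w(k).\tag{2}$$
The sequences $f$ and $w$ are i.i.d. and independent of each other. Their means are $0$ and $\mu\in\mathbb R^n$. Their covariances are $\sigma_{\rm p}^2I$ and $\sigma_{\rm o}^2I$, with $\sigma_{\rm p}>0$ and $\sigma_{\rm o}\ge0$.

All of $A,a,x(1),\mu,\sigma_{\rm p},\sigma_{\rm o}$ are unknown. We treat $a$ and $x(1)$ as fixed. Random values independent of the noises are covered by conditioning.

An estimator $\hat A$ is $(\phi,\delta)$-PAC if $\mathbf P(\|\hat A-A\|\le\phi)\ge1-\delta$. Throughout, $0<\delta\le1/16$ and $L=\ln(1/\delta)$. We have two objectives:

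- **O1:** remove the bias due to observation noise without knowing its variance.
- **O2:** find the smallest $T$ for which a $(\phi,\delta)$-PAC estimator exists.

**Remark 1 (Drift).** Replacing $(x,a,\mu)$ by $(x+z,\ a+(I-A)z,\ \mu-z)$ leaves the observations unchanged. We therefore estimate the effective drift $b=a+(I-A)\mu$.

## III. Model Inference Procedures

### A. Proposed Model Inference

The procedure takes $\delta$, a dimension parameter $D\ge n$ and a sufficiently large constant $c_1=c_1(R,\gamma)$. Put
$$N=\lfloor T/12\rfloor,\qquad\varepsilon=\sqrt{(D+L)/N},\qquad\varepsilon_0=\sqrt{L/N}.$$
With $k_j=6j-5$, form the windows
$$Y_j=(r(k_j+1),\dots,r(k_j+5))\in\mathbb R^{5n},\qquad j=1,\dots,2N.$$
Split them into the first $N$ and the last $N$. For each half, compute the centered covariance $\hat G=N^{-1}\sum_j(Y_j-\bar Y)(Y_j-\bar Y)^\top$. Its candidate observation variances are the grid points
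$$\tau=i\,\lambda_{\min}(\hat G)/\lceil\sqrt N\rceil,\qquad i=0,\dots,\lceil\sqrt N\rceil-1.$$
For each of them, compute
$$\begin{aligned}G(\tau)&=\hat G-\tau I,& s(\tau)&=\lambda_{\max}(Q(G(\tau))),&\kappa(\tau)&=1+\tau/s(\tau),\\K(\tau)&=s(\tau)G(\tau)^{-1},&B(\tau)&=-K_{32}(\tau),&E(\tau)&=JK(\tau)-P(B(\tau)).\end{aligned}$$
Here $s(\tau)$ estimates the process variance, $B(\tau)$ estimates $A$, and $E(\tau)$ measures the misfit.

**Step 1.** On the first half, find the smallest grid point satisfying
$$\|E(\tau)\|\le c_1\kappa(\tau)\varepsilon.\tag{3}$$
Call the resulting matrix $B(\tau)$ the pilot $\tilde B$.

**Step 2.** Let $u_1$ and $u_2$ be a leading pair of left and right unit singular vectors of $\tilde B$, and let $u_3=\tilde B^\top u_2/\|\tilde B\|$. If $\tilde B=0$, take $u_1=u_2=e_1$ and $u_3=0$. Define the linear functional
$$\ell(E)=u_1^\top E_{33}u_1-u_2^\top E_{33}u_2+u_1^\top E_{42}u_3.\tag{4}$$

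**Step 3.** On the second half, find the smallest grid point $\hat\tau$ satisfying both (3) and
$$|\ell(E(\tau))|\le c_1\kappa(\tau)\big[\varepsilon_0+\varepsilon\big(\|B(\tau)\|+\kappa(\tau)\varepsilon\big)\big].\tag{5}$$
Return
$$A_{\rm if}=B(\hat\tau),\qquad b_{\rm if}=\frac1{T-1}\sum_{k<T}\big(r(k+1)-A_{\rm if}r(k)\big).$$

In Steps 1 and 3, use the zero matrix if $\hat G$ is singular or no grid point qualifies. Counting an eigendecomposition as $O(n^3)$ operations, the total cost is $O(Tn^2+\sqrt T\,n^3)$.

### B. Naive Model Inference

Let $n=1$ and $|A|<1$. The limiting autocovariances of $r$ at lags zero and one are $S+\sigma_{\rm o}^2$ and $AS$, where $S=\sigma_{\rm p}^2/(1-A^2)$. Least squares with an intercept therefore converges to $AS/(S+\sigma_{\rm o}^2)$.

Regression on consecutive differences, one of the choices in [1], is also inconsistent. For $A=0$ the observations after the first are i.i.d., and it converges to $-1/2$. Thus neither estimator is PAC for small $\phi$ on long trajectories. Our proofs use no result from [1].

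## IV. Sample Complexity

### A. Assumptions

**Assumption 1.** We have $\|A\|\le R$ for a known $R\ge1$, and one of the following holds.

- **(G)** Both noises are Gaussian. In this case $\gamma=1$ and $D=n$.
- **(S)** The vector $f(k)$ is $\gamma\sigma_{\rm p}$-sub-Gaussian, the vector $w(k)-\mu$ is $\gamma\sigma_{\rm o}$-sub-Gaussian, and $D\ge n\Lambda$, where
$$\Lambda=1+\ln\Big[\Big(\sum_{k=0}^{T-1}\|A^k\|\Big)^2\Big(1+\frac{\|x(1)\|^2+\|a\|^2}{n\sigma_{\rm p}^2}\Big)\Big].$$

**Remark 2.** Case (G) places no further condition on $A$, $a$ or $x(1)$. In case (S), coordinates may be dependent. The sub-Gaussian condition follows from convex concentration of the noise, the type of hypothesis used in [1], because linear functions are convex. If $\|x(1)\|$ and $\|a\|$ are $O(\sigma_{\rm p}\sqrt n)$, then $\Lambda$ is bounded when $\sum_k\|A^k\|$ is, and is of order $\ln T$ when $\|A^k\|$ grows polynomially.

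### B. Obtained Notations

We write
$$s=\sigma_{\rm p}^2,\quad\nu=\sigma_{\rm o}^2/s,\quad\alpha=\|A\|,\quad\eta=(1+\nu)\varepsilon,\quad\zeta=(1+\nu)\varepsilon_0.$$
Both propositions below assume $\eta\le c_0$ for a sufficiently small $c_0=c_0(R,\gamma)$. For either half, let $\tau_0$ be the largest grid point not exceeding $\sigma_{\rm o}^2$, and put
$$E^0=sJG(\tau_0)^{-1}-P(A).$$

### C. Derived Sample Complexity

The first proposition contains the probabilistic part of the analysis.

**Proposition 1.** Under Assumption 1, for each half, the following hold with probability at least $1-\delta/4$.

(a) $\hat G\succ\sigma_{\rm o}^2I$ and $\sigma_{\rm o}^2-\tau_0\lesssim s\zeta$.

(b) $\|E^0\|\lesssim\eta$.

(c) For every $0\le\tau\le\tau_0$, with $d=\tau_0-\tau$,
$$s+d-O(s\eta)\le s(\tau)\le s+d(1+\alpha^2)+O(s\eta).$$

(d) On the second half, $|\ell(E^0)|\lesssim\zeta+\eta^2$.

*Proof:* See Appendix B.

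The second proposition is deterministic. It shows that an accepted undercorrection essentially only shrinks $A$, and that the scalar test limits the shrinkage.

**Proposition 2.** Suppose (a)–(c) hold. For a grid point $\tau\le\tau_0$, put $d=\tau_0-\tau$ and $\theta=d/(s+d)$.

1. The point $\tau_0$ satisfies (3). If (d) holds, it also satisfies (5).
2. If $\tau$ satisfies (3), then $\|B(\tau)/(1-\theta)-A\|\lesssim\eta$.
3. Suppose also that (d) holds and that a positive multiple of $\tilde B$ equals $A+O(\eta)$. If $\tau$ satisfies (3) and (5), then $\theta\alpha^2\lesssim\zeta+\eta(\alpha+\eta)$.

*Proof:* See Appendix C.

**Theorem 1.** Under Assumption 1, there are $c_2,c_3$ depending only on $R,\gamma$ with the following property. If $T\ge c_2(1+\nu)^2(D+L)$, then with probability at least $1-\delta$,
$$\|A_{\rm if}-A\|\le c_3\left[(1+\nu)\sqrt{\frac{D+L}T}+\min\left\{\frac{\nu\alpha}{1+\nu},\ \frac{1+\nu}{\alpha}\sqrt{\frac LT}\right\}\right]\tag{6}$$
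and
$$\|b_{\rm if}-b\|\le\|A_{\rm if}-A\|\,\|\bar r\|+c_3\sigma_{\rm p}\sqrt{(1+\nu)(n+L)/T}.\tag{7}$$
Here $\bar r=(T-1)^{-1}\sum_{k<T}r(k)$. The minimum in (6) is zero for $\alpha=0$, and it never exceeds $\sqrt\nu\,(L/T)^{1/4}$.

*Proof:* See Appendix D.

## V. Sample-Complexity Bounds

Let $\mathcal M(\bar\nu)$ be the class of systems (2) with Gaussian noise, $\|A\|\le R$ and $\nu\le\bar\nu$. Define
$$T_\star=(1+\bar\nu)^2\,\frac{n+L}{\phi^2}+\bar\nu^2\,\frac L{\phi^4}.$$

### A. Sample-Complexity Upper Bound

**Theorem 2.** There is $c_4=c_4(R)$ such that, for $0<\phi\le1$ and $T\ge c_4T_\star$, the estimator $A_{\rm if}$ is $(\phi,\delta)$-PAC on all of $\mathcal M(\bar\nu)$.

*Proof:* For large $c_4$, Theorem 1 applies with $D=n$. The error is at most
$$c_3\big[(1+\bar\nu)\sqrt{(n+L)/T}+\sqrt{\bar\nu}\,(L/T)^{1/4}\big]\le c_3\big(c_4^{-1/2}+c_4^{-1/4}\big)\phi\le\phi.\qquad\blacksquare$$

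### B. Sample-Complexity Lower Bound

**Theorem 3.** There is a universal $c_5>0$ such that the following hold for all $n\ge1$ and $\bar\nu\ge0$.

1. If $0<\phi\le1/10$ and some estimator is $(\phi,\delta)$-PAC on $\mathcal M(\bar\nu)$, then $T\ge c_5T_\star$.
2. For every estimator, every $T$ and every $0<\alpha\le1/2$, there is a system in $\mathcal M(\bar\nu)$ with $\alpha/2\le\|A\|\le\alpha$ on which, with probability greater than $\delta$, the error is at least
$$c_5\min\left\{\frac{\bar\nu\alpha}{1+\bar\nu},\ \frac{1+\bar\nu}\alpha\sqrt{\frac LT}\right\}.$$

*Proof:* See Appendix E.

**Remark 3.** Theorems 2 and 3 identify $T_\star$ as the minimax sample complexity. For fixed $\bar\nu>0$ and $\delta$, the minimax error is of order $\sqrt{n/T}+T^{-1/4}$ once $T\gtrsim n$. The transition occurs at $T\asymp n^2$. Statement 2 shows that the dependence on $\|A\|$ in (6) is also necessary.

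## VI. Examples

The following examples are analytic.

*The quartic term.* Compare the scalar systems $(A,\sigma_{\rm p}^2,\sigma_{\rm o}^2)=(\alpha,1,1)$ and $(\alpha/2,2,0)$. Their coefficients differ by $\alpha/2$, but their autocovariances differ by only $O(\alpha^2)$. Distinguishing them takes order $\alpha^{-4}$ observations.

*The two parts of the scalar test.* By (18) below, an undercorrection leaves the traces $\theta A^2$ and $\theta AA^\top$ in the misfit, the second only up to a multiple of $I$. For $A=\alpha e_1e_2^\top$ the first vanishes. For $A=\alpha I$ the second is invisible. The combination (4) detects the undercorrection in both cases.

*Repeated explosive eigenvalues.* For $A=2I$ and $n\ge2$, least squares is inconsistent even when $\sigma_{\rm o}=0$ [3], [5]. Under Gaussian noise, Theorem 1 gives error $O((1+\nu)\sqrt{(n+L)/T})$.

## VII. Conclusion

For Gaussian noise of unknown isotropic levels, we have determined the sample complexity of inferring any bounded system matrix from one noisy trajectory. Two questions remain: the optimal dependence on $R$, and whether the factor $\Lambda$ can be removed for non-Gaussian noise. That factor makes case (S) uninformative for exponentially growing systems.

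## Appendix A: Auxiliary Lemmas

**Lemma 1** ([13, Theorem 4.6.1], with the standard net bound for the mean). Let $U_1,\dots,U_N\in\mathbb R^m$ be i.i.d., centered and $\gamma$-sub-Gaussian, with identity covariance. If $t\ge1$ and $m+t\le N$, then with probability at least $1-4e^{-t}$,
$$\Big\|N^{-1}\sum_jU_jU_j^\top-I\Big\|+\|\bar U\|\lesssim\sqrt{(m+t)/N}.$$

The same bound follows for the centered sample covariance. By projecting onto a plane, one fixed bilinear form of the error, in unit vectors, is $O(\sqrt{t/N})$.

**Lemma 2** ([14, Theorem 1], with a $1/2$-net of size $5^m$). Let $(\xi_j)$ be a predictable vector sequence. Let $U_j\in\mathbb R^m$ be adapted and conditionally $\gamma$-sub-Gaussian. Fix $\Omega\succ0$ and put $W=\sum_{j\le N}\xi_j\xi_j^\top$. With probability at least $1-e^{-t}$, for all $\beta$,
$$\Big\|\sum_{j\le N}(\beta^\top\xi_j)U_j\Big\|^2\lesssim\big(m+t+\ln\det(I+\Omega^{-1}W)\big)\,\beta^\top(\Omega+W)\beta.$$

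**Lemma 3.** Let $v$ be the squared norm of a Gaussian vector with arbitrary mean, and suppose $\mathbf Ev>0$. Then $\mathbf P(v\le\rho\,\mathbf Ev)\le2\sqrt\rho$ for all $\rho>0$.

*Proof:* Write $v=\sum_i(m_i+\sigma_ig_i)^2$ with independent standard normals $g_i$. Since $e^{-x}\le(1+2x)^{-1/2}$ for $x\ge0$,
$$\mathbf Ee^{-\lambda v}=\prod_i\frac{e^{-\lambda m_i^2/(1+2\lambda\sigma_i^2)}}{\sqrt{1+2\lambda\sigma_i^2}}\le\prod_i\big(1+2\lambda(\sigma_i^2+m_i^2)\big)^{-1/2}\le(1+2\lambda\mathbf Ev)^{-1/2}.$$
Apply Markov's inequality with $\lambda=1/(\rho\,\mathbf Ev)$. ∎

## Appendix B: Proof of Proposition 1

Fix one half and renumber its windows $j=1,\dots,N$. "With high probability" means with probability at least $1-\delta/100$. We use fewer than 25 such events and work on their intersection.

Write $P=P(A)$ and $\Pi=I_N-\mathbf1\mathbf1^\top/N$. Let $X_j=(x(k_j+1),\dots,x(k_j+5))$ be the latent window.

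### A. Decomposition of the Windows

We construct a decomposition $Y_j=m_j+V_j$. The $V_j$ will be i.i.d. and centered with covariance $\Sigma_V=\Sigma+\sigma_{\rm o}^2I$. The vectors $U_j=\Sigma_V^{-1/2}V_j$ will be $\gamma$-sub-Gaussian, and
$$Pm_j\text{ does not depend on }j,\qquad P\Sigma=sJ,\qquad\Sigma\succeq s(1+R)^{-2}I.\tag{8}$$

*Case (G).* Condition on all the separating states $x(k_j)$ and $x(k_j+6)$. The $X_j$ are then independent, with densities proportional to
$$\exp\Big(-\frac1{2s}\sum_{k=k_j}^{k_j+5}\|x(k+1)-Ax(k)-a\|^2\Big).$$
Their common covariance is $\Sigma=s\mathcal P^{-1}$. Here $\mathcal P$ is block tridiagonal, with diagonal blocks $I+A^\top A$, subdiagonal blocks $-A$ and superdiagonal blocks $-A^\top$. Thus $J\mathcal P=P$ and $0\prec\mathcal P\preceq(1+R)^2I$.

Setting the gradient of the exponent to zero in blocks $2,3,4$ shows that $P$ maps the conditional mean to three copies of $a-A^\top a$. Let $m_j$ be the conditional mean of $Y_j$. Then (8) holds, and the $U_j$ are standard Gaussian vectors independent of $(m_j)_j$.

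*Case (S).* Let $\Psi$ be block bidiagonal, with diagonal blocks $I$ and subdiagonal blocks $-A$. Let $\Phi$ be the block column $(A,A^2,\dots,A^5)$. Define
$$V_j=\Psi^{-1}\big(f(k_j),\dots,f(k_j+4)\big)+\big(w(k_j+1)-\mu,\dots,w(k_j+5)-\mu\big).$$
Then $m_j$ equals $\Phi x(k_j)$ plus a constant, and $\Sigma=s(\Psi^\top\Psi)^{-1}$. The relations $J\Psi^\top\Psi=P$, $P\Phi=0$ and $\|\Psi\|\le1+R$ give (8). Multiplying moment generating functions shows that $U_j$ is $\gamma$-sub-Gaussian.

### B. Relative Concentration

Let $M,V,U$ have columns $m_j,V_j,U_j$. Define the random matrix
$$G_0=M\Pi M^\top/N+\Sigma.$$
By (8),
$$PM\Pi=0,\qquad sJG_0^{-1}=P,\qquad\|G_0^{-1}\|\lesssim1/s,\qquad\Sigma_V\preceq O(1+\nu)\,G_0.\tag{9}$$
With $\Delta=V\Pi V^\top/N-\Sigma_V$, we have
$$\hat G-\sigma_{\rm o}^2I-G_0=(M\Pi V^\top+V\Pi M^\top)/N+\Delta.\tag{10}$$
We claim that, with high probability,
$$\|G_0^{-1/2}M\Pi U^\top\|\lesssim N\varepsilon.\tag{11}$$

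*Case (G).* The matrix $G_0^{-1/2}M\Pi/\sqrt N$ has norm at most one. Given $M$, its product with $U^\top$ is a $5n\times5n$ matrix with independent centered Gaussian columns of covariance at most $I$. Its norm is therefore $O(\sqrt{n+L})$ with high probability [13, Theorem 4.4.5]. This proves (11).

*Case (S).* Lemma 1 gives $\sum_{k<T}\|f(k)\|^2\lesssim snT$. Young's convolution inequality gives
$$\sum_{k\le T}\|x(k)\|^2\le\Big(\sum_{k=0}^{T-1}\|A^k\|\Big)^2\Big(\|x(1)\|^2+\sum_{k<T}\|a+f(k)\|^2\Big)\le Nsh,$$
for a deterministic $h=O(ne^\Lambda)$.

Apply Lemma 2 to $\xi_j=(1,x(k_j))$ and $U_j$, with $\Omega=N\,{\rm diag}(1/h,sI)$. The filtration at step $j$ is generated by the noises before time $k_j+6$. Fischer's determinant inequality and the arithmetic–geometric mean inequality give
$$\ln\det(I+\Omega^{-1}W)\le\ln(1+h)+n\ln(1+h/n)\lesssim D.$$
Let $\bar x$ be the average of the $x(k_j)$. For $z\in\mathbb R^{5n}$, choose $\beta=(-z^\top\Phi\bar x,\ \Phi^\top z)$. Then $\beta^\top\xi_j=z^\top(m_j-\bar m)$. Since $\|\bar x\|^2\le sh$,
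$$\beta^\top(\Omega+W)\beta\le2Ns\|\Phi^\top z\|^2+z^\top M\Pi M^\top z\lesssim Nz^\top G_0z.$$
This proves (11).

In both cases, Lemma 1 gives $\|\Sigma_V^{-1/2}\Delta\Sigma_V^{-1/2}\|\lesssim\varepsilon$. Together with (9)–(11), this yields
$$\|G_0^{-1/2}(\hat G-\sigma_{\rm o}^2I-G_0)G_0^{-1/2}\|\lesssim\eta.\tag{12}$$

### C. Proof of (a), (b) and (d)

For small $c_0$, (12) implies $\hat G\succ\sigma_{\rm o}^2I$. The $(3,3)$ block of $G_0^{-1}$ is $(I+A^\top A)/s$, so $\lambda_{\min}(G_0)\le s$. Hence $\lambda_{\min}(\hat G)\lesssim s(1+\nu)$, and the grid spacing is $O(s\zeta)$. This proves (a).

It follows that (12) also holds with $\tau_0$ in place of $\sigma_{\rm o}^2$. A Neumann expansion gives
$$sG(\tau_0)^{-1}=sG_0^{-1}-sG_0^{-1}(G(\tau_0)-G_0)G_0^{-1}+O(\eta^2),$$
where the middle term is $O(\eta)$. With (9), this proves (b).

Multiply this expansion by $J$ on the left and $J^\top$ on the right. The cross terms in (10) vanish because $PM\Pi=0$. Therefore
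$$E^0J^\top=-P\Delta P^\top/s+O(\zeta+\eta^2).$$
Block $i\in\{2,3,4\}$ of $PX_j$ equals
$$a-A^\top a+f(k_j+i-1)-A^\top f(k_j+i).$$
So the vectors $PY_j$ of the second half are i.i.d. and independent of the first half. The matrix $P\Delta P^\top$ is their centered sample covariance minus their covariance, and the latter has norm $O(s(1+\nu))$.

Condition on the first half, which fixes $u_1,u_2,u_3$. By Lemma 1, each of the three bilinear forms of $P\Delta P^\top/s$ appearing in (4) is $O(\zeta)$. This proves (d).

### D. Proof of (c)

For the upper bound, take $\|u\|=1$ and $z=(-A^\top u,u,0,0,0)$ in (1). Up to a constant,
$$z^\top Y_j=u^\top\big(f(k_j+1)+w(k_j+2)-Aw(k_j+1)\big).$$
Lemma 1 gives $z^\top\hat Gz=s+\sigma_{\rm o}^2\|z\|^2+O(s\eta)$, uniformly in $u$. The upper bound follows from (a) and $\|z\|^2\le1+\alpha^2$.

For the lower bound, (1) and (12) give $Q(G(\tau))\succeq(1-O(\eta))Q(G_0)+dI$. It remains to prove
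$$\lambda_{\max}(Q(G_0))\ge s(1-O(\varepsilon)).\tag{13}$$

*Case (S).* The matrix $G_0$ is the covariance of five consecutive states of a chain with matrix $A$ and innovation covariance $sI$. The state preceding them has covariance equal to the centered sample covariance of the $x(k_j)$. Hence $Q(G_0)=sI$.

*Case (G).* Let $G_X$ be the centered sample covariance of the $X_j$. Repeating the proof of (12) without observation noise, which leaves $G_0$ unchanged, gives $G_X\succ0$ and $G_0\succeq(1-O(\varepsilon))G_X$.

Let $F$ have columns $f(k_j+1)$. Let $\mathcal X\subset\mathbb R^N$ be spanned by $\mathbf1$ and the $n$ coordinate sequences of $(x(k_j+1))_j$. By (1) and (2),
$$u^\top Q(G_X)u=N^{-1}{\rm dist}^2(F^\top u,\mathcal X).\tag{14}$$

Let $y_j$ be the first coordinate of $x(k_j+1)$, and put $v=\|\Pi y\|^2$. The vector $\Pi y$ is Gaussian and $\mathbf Ev>0$. By Lemma 3 and Markov's inequality, with high probability,
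$$v_0\le v\lesssim v_0/\delta^3,\qquad v_0=(\delta/200)^2\,\mathbf Ev.$$
Apply Lemma 2 to $\xi_j=(1,y_j-y_1)$ and the noises $f(k_j+1)/\sqrt s$, with $\Omega={\rm diag}(1,v_0)$. The filtration at step $j-1$ is generated by $f(k)$, $k\le k_j$.

Since $\xi_1=(1,0)$, we have $\beta^\top W\beta\ge\max\{\beta_1^2,\beta_2^2v\}$, so $\Omega\preceq2W$. Also $\sum_j(y_j-y_1)^2\le(N+1)v$, so $\ln\det(I+\Omega^{-1}W)\lesssim L+\ln N$. Thus the orthogonal projector $\Pi_{\mathcal Y}$ onto the plane $\mathcal Y={\rm span}(\mathbf1,y)$ satisfies
$$\|F\Pi_{\mathcal Y}\|^2\lesssim s(n+L+\ln N)\lesssim sN\varepsilon.$$

The orthogonal complement of $\mathcal Y$ in $\mathcal X$ has dimension at most $n-1$. So there is a unit vector $u\in\mathbb R^n$ for which $F^\top u$ is orthogonal to that complement. Lemma 1 gives $FF^\top\succeq sN(1-O(\varepsilon))I$. For this $u$, the right side of (14) is therefore at least $s(1-O(\varepsilon))$, which proves (13). ∎

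## Appendix C: Proof of Proposition 2

The hidden constants in Statement 1 do not involve $c_1$. We fix $c_1$ there and choose $c_0$ last.

### A. Proof of Statement 1

By (c), $t_0=s(\tau_0)/s=1+O(\eta)$. Since $JK(\tau_0)=t_0(P(A)+E^0)$, we obtain $B(\tau_0)=A+O(\eta)$ and $E(\tau_0)=O(\eta)$. More precisely,
$$E_{42}(\tau_0)=t_0E^0_{42},\qquad E_{33}(\tau_0)=(t_0-1)I+t_0E^0_{33}+O(\eta(\alpha+\eta)).$$
The multiple of $I$ cancels in (4). Under (d), it follows that
$$|\ell(E(\tau_0))|\lesssim\zeta+\eta(\|B(\tau_0)\|+\eta).$$
Finally, (a) and (c) give $\kappa(\tau_0)\ge(1+\nu)/4$. Both tests therefore hold when $c_1$ is large enough.

### B. Proof of Statement 2

Put $q=1-\theta$, $t=s(\tau)/(s+d)$ and $B=B(\tau)$. By (c),
$$\tfrac12\le t\lesssim1,\qquad|t-1|\lesssim\theta\alpha^2+\eta,\qquad\kappa(\tau)\le\frac{2(s+\tau_0)}{s+d}\le2q(1+\nu).\tag{15}$$

*A resolvent identity.* Define the symmetric matrices
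$$Z=sG(\tau_0)^{-1}-I,\qquad Z'=\big(K(\tau)/t-I\big)/q.$$
Since $G(\tau)=G(\tau_0)+dI$, we have $K(\tau)/t=(I+Z)(I+\theta Z)^{-1}$. Hence $Z'=(I+\theta Z)^{-1}Z$, that is,
$$Z-Z'=\theta ZZ'.$$
Set
$$C=\frac B{qt},\qquad g=\frac{1/t-1}q,\qquad H=gI+qt\,C^\top C,\qquad E'=\frac{E(\tau)}{qt}.$$
The matrix $JZ$ is $E^0$ plus the banded matrix with rows $(-A,\,A^\top A,\,-A^\top)$. The matrix $JZ'$ is $E'$ plus the banded matrix with rows $(-C,\,H,\,-C^\top)$. By (3) and (15), $\|E'\|\lesssim\eta$.

Let $m=\|C\|+\|H\|$ and $\Xi=E^0-E'$. Read off three blocks of $J(Z-Z')J^\top=\theta(JZ)(JZ')^\top$. Each of the following holds up to an error $O(\eta(\alpha+m+\eta))$:
$$\begin{aligned}\Xi_{42}&=\theta AC,\\ \Xi_{32}+C-A&=-\theta(AH+A^\top AC),\\ \Xi_{33}+A^\top A-H&=\theta(AC^\top+A^\top AH+A^\top C).\end{aligned}\tag{16}$$

*Solving (16).* Write $\approx$ for equality up to $O(\eta(1+m))$. The three lines give, in turn,
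$$\theta AC\approx0,\qquad C\approx A(I-\theta H),\qquad H\approx qA^\top C-\theta AC^\top.$$
Since $H$ is symmetric, the second relation gives $AC^\top\approx CA^\top$. Hence $\theta A^2C^\top\approx\theta ACA^\top\approx0$. Substituting the third relation into the second now gives $(I+\theta qAA^\top)C\approx A$. Thus
$$C\approx AW,\qquad W=(I+\theta qA^\top A)^{-1}.$$
This and the relation for $H$ imply $m\lesssim\alpha+\eta(1+m)$. For small $c_0$, it follows that $m\lesssim\alpha+\eta$. Every relation marked $\approx$ therefore holds up to $O(\eta)$.

Because $\|W^{-1}\|\lesssim1$, the relation $\theta AC\approx0$ bounds $\theta A^2$. Inserting $C\approx AW$ into the relation for $H$ determines $g$. We obtain
$$\theta\|A^2\|\lesssim\eta,\qquad gI=qA^\top A\,W(I-tW)-\theta AWA^\top+O(\eta).\tag{17}$$

*Bounding $\theta\alpha^2$.* We show that $\theta\alpha^2\lesssim\eta$. We may assume $\alpha>0$. Choose unit vectors $y,z$ with $Az=\alpha y$ and $A^\top y=\alpha z$, and put $\omega=(1+\theta q\alpha^2)^{-1}$.

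Both $\|Ay\|$ and $\|A^\top z\|$ are at most $\min\{\alpha,\|A^2\|/\alpha\}$. Their squares are therefore at most $\|A^2\|$. Also, $W$ commutes with $(A^\top A)^{1/2}$, and $\|I-tW\|\lesssim\theta+\eta$ by (15). Hence
$$|y^\top A^\top A\,W(I-tW)y|\lesssim(\theta+\eta)\|A^2\|\lesssim\eta,\qquad\theta z^\top AWA^\top z\lesssim\eta.$$

Evaluating the quadratic form in (17) at $y$ gives $g=-\theta\alpha^2\omega+O(\eta)$. Thus $1/t=1+qg=\omega+O(\eta)$, and so $1-t\omega=O(\eta)$. Evaluating it at $z$ gives
$$g=q\alpha^2\omega(1-t\omega)+O(\eta)=O(\eta).$$
Since $\omega\gtrsim1$, comparing the two expressions for $g$ proves $\theta\alpha^2\lesssim\eta$.

Consequently $W=I+O(\eta)$, $t=1+O(\eta)$ and $C=A+O(\eta)$. Therefore $B/q=tC=A+O(\eta)$, as claimed.

### C. Proof of Statement 3

Put $\rho=\eta(\alpha+\eta)$. The errors in (16) are $O(\rho)$. The estimates just proved also give
$$H=gI+qA^\top A+O(\rho),\qquad\|\theta A^\top AH\|\le\theta\alpha^2m\lesssim\rho.$$
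Since $q+\theta=1$, the first and third lines of (16) become
$$\Xi_{42}=\theta A^2+O(\rho),\qquad\Xi_{33}=gI+\theta AA^\top+O(\rho).\tag{18}$$

Let $\tilde A=A+O(\eta)$ be a positive multiple of $\tilde B$. We may replace $A$ by $\tilde A$ in (18), at a cost of $O(\rho)$. By the choice of $u_1,u_2,u_3$,
$$u_1^\top\tilde A\tilde A^\top u_1=\|\tilde A\|^2,\qquad u_1^\top\tilde A^2u_3=\|\tilde A^\top u_2\|^2=u_2^\top\tilde A\tilde A^\top u_2.$$
These identities also hold when $\tilde B=0$. Hence
$$\ell(E^0)-\ell(E')=\ell(\Xi)=\theta\|\tilde A\|^2+O(\rho)=\theta\alpha^2+O(\rho).$$
By (d), $|\ell(E^0)|\lesssim\zeta+\rho$. By (5), (15) and $\|B\|\lesssim\alpha+\eta$, the same bound holds for $|\ell(E')|$. Thus $\theta\alpha^2\lesssim\zeta+\rho$. ∎

## Appendix D: Proof of Theorem 1

For large $c_2$, we have $\eta\le c_0$ and $N\ge T/24$. With probability at least $1-\delta/2$, Proposition 1 holds on both halves.

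By Statement 1 of Proposition 2, each search stops at or before its own $\tau_0$. By Statement 2 on the first half, a positive multiple of $\tilde B$ equals $A+O(\eta)$. Statements 2 and 3 on the second half then give
$$\|A_{\rm if}-A\|\lesssim\eta+\theta\alpha,\qquad\theta\alpha^2\lesssim\zeta+\eta(\alpha+\eta).$$
Moreover, $\theta\le\nu/(1+\nu)$ because $d\le\sigma_{\rm o}^2$.

If $\alpha\le\eta$, the error is $O(\eta)$. Otherwise, both $\theta\alpha\lesssim\zeta/\alpha+\eta$ and $\theta\alpha\le\nu\alpha/(1+\nu)$ hold. This proves (6). The minimum in (6) is at most the geometric mean of its two entries, which is $\sqrt\nu\,(L/T)^{1/4}$.

Finally,
$$b_{\rm if}-b=(A-A_{\rm if})\bar r+\frac1{T-1}\sum_{k<T}\big(f(k)+(w(k+1)-\mu)-A(w(k)-\mu)\big).$$
Lemma 1 bounds the three noise averages, with total failure probability at most $\delta/2$. This proves (7). ∎

## Appendix E: Proof of Theorem 3

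All constants in this appendix are universal. We use systems with
$$a=\mu=0,\qquad x(1)\sim\mathcal N(0,\sigma_{\rm p}^2I),\qquad\sigma_{\rm p}^2+\sigma_{\rm o}^2=1+\bar\nu,\qquad{\rm rank}\,A\le1,\qquad\|A\|\le\tfrac12.$$
Let $\mathcal A$ be the Kronecker product of the $T\times T$ lower shift with $A$. The stacked observations are centered Gaussian with covariance
$$\Gamma=\sigma_{\rm o}^2I+\sigma_{\rm p}^2(I-\mathcal A)^{-1}(I-\mathcal A)^{-\top}=(1+\bar\nu)I+\sigma_{\rm p}^2\sum_{m\ge1}H_m(A),$$
where $H_m(A)=\sum_{i+j=m}\mathcal A^i(\mathcal A^\top)^j$. Since ${\rm rank}\,\mathcal A\le T$ and $\|\mathcal A\|\le\|A\|$,
$$\|H_m(A)\|_{\rm F}\le(m+1)\|A\|^m\sqrt T,\qquad\Gamma\succeq\tfrac49(1+\bar\nu)I.$$
For two such systems, the Kullback–Leibler divergence is at most its symmetrization. Thus
$${\rm KL}\le\tfrac12{\rm tr}\big[(\Gamma-\Gamma')\Gamma^{-1}(\Gamma-\Gamma')\Gamma'^{-1}\big]\lesssim\frac{\|\Gamma-\Gamma'\|_{\rm F}^2}{(1+\bar\nu)^2}.\tag{19}$$

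We use two standard testing bounds [15, Chapter 2].

- The two error probabilities of any test sum to at least $\frac12e^{-{\rm KL}}$. So if an estimator is $(\phi,\delta)$-PAC on two systems whose matrices are more than $2\phi$ apart, then ${\rm KL}\ge\ln(1/(4\delta))\ge L/2$.
- If it is PAC on $p$ systems that are pairwise separated in this way, Fano's inequality gives $\max{\rm KL}\ge(1-\delta)\ln p-\ln2$.

*The quadratic term.* By volume comparison, the unit ball contains $2^n$ points $z_i$ at pairwise distance at least $1/2$. Take $A_i=5\phi e_1z_i^\top$, $\sigma_{\rm p}^2=1$ and $\sigma_{\rm o}^2=\bar\nu$. These matrices are more than $2\phi$ apart. By (19), all pairwise divergences are $O(T\phi^2/(1+\bar\nu)^2)$. The two-point bound, together with Fano's inequality when $n\ge2$, gives
$$T\gtrsim(1+\bar\nu)^2(n+L)/\phi^2.\tag{20}$$

*The quartic term.* For $\bar\nu=0$ nothing remains to be proved. Otherwise, let $0<\alpha\le1/2$, $0<d\le\min\{\bar\nu,1\}$ and $A=\alpha e_1e_1^\top$. Compare the triples of system matrix, process variance and observation variance
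$$(A,\ 1,\ \bar\nu)\qquad\text{and}\qquad\big(A/(1+d),\ 1+d,\ \bar\nu-d\big).$$
Both lie in $\mathcal M(\bar\nu)$. Their matrices have norms in $[\alpha/2,\alpha]$ and are at least $\alpha d/2$ apart. Since $H_m$ is homogeneous of degree $m$, the first-order terms cancel:
$$\Gamma-\Gamma'=\sum_{m\ge2}\big(1-(1+d)^{1-m}\big)H_m(A).$$
The coefficients lie in $[0,(m-1)d]$, so (19) gives
$${\rm KL}\lesssim Td^2\alpha^4/(1+\bar\nu)^2.\tag{21}$$

For Statement 1, take $d=\min\{\bar\nu,1\}$. If $\phi\le d/10$, choose $\alpha=5\phi/d$. Then (21) and the two-point bound give
$$T\gtrsim(1+\bar\nu)^2d^2L/\phi^4\ge\bar\nu^2L/\phi^4.$$
If $\phi>d/10$, then $d<1$, so $\bar\nu=d<10\phi$. In that case $\bar\nu^2L/\phi^4\le100L/\phi^2$, which (20) already covers. Together with (20), this proves Statement 1.

For Statement 2, take
$$d=\min\big\{\bar\nu,\ 1,\ c(1+\bar\nu)\alpha^{-2}\sqrt{L/T}\big\},$$
with $c$ small enough that (21) gives ${\rm KL}<L/2$. Then no estimator is $(\alpha d/5,\delta)$-PAC on both systems. Since $\min\{\bar\nu,1\}\ge\bar\nu/(1+\bar\nu)$, the statement follows. ∎
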